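\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Pr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abr}{\langle}{\rangle}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{fed}{Definition}
\newtheorem{rem}{Remark}

\title{The exact exponential rate of the randomized oracle complexity of Lipschitz quasiconvex problems on $\RR^n$ with a sharp minimum and stationary points}
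\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\noindent UDC 519.85

\begin{abstract}
Subgradient methods with a Polyak-type step converge linearly, at a dimension-free rate, on Lipschitz quasiconvex problems with a sharp minimum, provided that the objective has no stationary points outside the solution set. We determine what can be achieved without this proviso. We consider a quasiconvex objective and a convex constraint, both $M$-Lipschitz on all of $\RR^n$, with a known optimal value and a conditional sharp minimum with parameter $\alpha$. Let $\kappa=M/\alpha$. For fixed $\kappa>\sqrt2$, large $n$ and $R/\epsilon\geq 8n\kappa$, the expected number of oracle calls that the best randomized method needs to reduce the distance to the solution set from $R$ to $\epsilon$ is
\[
\Bigl(1+\tfrac14\bigl(\sqrt{\kappa^2-1}-1\bigr)^2\Bigr)^{n/2}\ln\frac R\epsilon ,
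\]
up to a factor polynomial in $n$ and $\kappa$. For $\kappa\leq\sqrt2$ the dependence on $n$ is at most polynomial. If $\kappa<\sqrt2$ and the solution is unique, a switching scheme with one random probe per step has a dimension-free linear rate. For $\kappa>\sqrt2$ a lower bound with the same base holds even without stationary points, if the oracle may make arbitrarily small errors in both the optimality gap and the subgradient.
\end{abstract}

\noindent\textbf{Keywords:} quasiconvex function $\cdot$ sharp minimum $\cdot$ stationary point $\cdot$ Polyak step $\cdot$ oracle complexity $\cdot$ lower bound

\section*{1. Introduction}

Two ideas of B.\,T.~Polyak underlie many methods for nonsmooth problems with inequality constraints. One is to switch between steps on the objective and steps on the constraint \cite{Polyak1967}. The other is to compute the step length from the optimal value $f^*$ \cite{Polyak1969}. Puchinin, Korolkov, Stonyakin, Alkousa and Vyguzov \cite{Source} combined them for problems with a quasiconvex objective and a ``conditional'' sharp minimum in the sense of \cite{Lin2020,Ablaev2023}. For a convex constraint and exactly known $f^*$, each step of their method multiplies the squared distance to the solution set by at most $1-\kappa^{-2}$ \cite[Corollary~3]{Source}. Here $\kappa=M/\alpha$ is the ratio of the Lipschitz constant to the sharpness parameter. Wang \cite{Wang2025} has since proved that, in high dimension, no subgradient-span method improves this rate, even for convex problems without constraints.

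We therefore ask how far the hypotheses can be relaxed. The analysis in \cite{Source} assumes that the objective has \emph{no stationary points outside the solution set}. For a weakly convex function, sharpness itself implies this near the solutions \cite{Davis2018,Stonyakin2023}. A sharp quasiconvex function, however, may have plateaus arbitrarily close to its minimizer. Normalized steps cope with small gradients \cite{Nesterov1989,Hazan2015}, but not with zero ones. One can postulate an oracle that returns a normal to the strict sublevel set \cite{Kiwiel2001}, but on a plateau this is not local information.

Some exponential lower bound for large $\kappa$ is to be expected, since one can hide a small hole in a large plateau, as in the classical bounds of global optimization \cite{NY1983}. On the other side, blind search near the current point takes about $\kappa^n$ calls. These observations do not tell us when sharpness makes the assumption unnecessary, or what dropping it costs otherwise. We know of no earlier work that does. In this paper we answer both questions for randomized methods and problems on $\RR^n$ with a convex constraint and known $f^*$. The complexity grows with the dimension as $b(\kappa)^n$, up to polynomial factors, where
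\begin{equation}\label{eq:ab}
b(\kappa)=\sqrt{1+a(\kappa)^2},\qquad
a(\kappa)=\begin{cases}0,&\kappa\leq\sqrt2,\\[2pt] \frac12\bigl(\sqrt{\kappa^2-1}-1\bigr),&\kappa>\sqrt2.\end{cases}
\end{equation}
For example, $b(2)\approx1.065$ and $b(3)\approx1.355$, and $b(\kappa)\sim\kappa/2$ as $\kappa\to\infty$.

Four main sections and a conclusion follow.

The second section describes the class of problems and the complexity measure, and collects three elementary lemmas.

The third section proves the lower bound. It also shows that for $\kappa>\sqrt2$ the dimension-free guarantee of \cite{Source} is unstable. Arbitrarily small errors in both the optimality gap and the subgradient make the problem exponentially hard, even without stationary points.

The fourth section treats problems with $\kappa<\sqrt2$ and a unique solution. There a small change in the switching scheme restores a dimension-free linear rate.

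The fifth section gives a method that matches the lower bound up to polynomial factors, for arbitrary solution sets. Its main tool is an inequality of Sudakov type with the exact base of the exponential.

\section*{2. Problem statement and auxiliary facts}

Throughout, $n\geq2$, the norm is Euclidean, $B(x,r)$ is a closed ball, and $\Proj_K$ is the projection onto a closed convex set $K$. We study the problem
\begin{equation}\label{eq:problem}
f(x)\to\min_{g(x)\leq0},\qquad x\in\RR^n.
\end{equation}
Here $f$ is quasiconvex (its sublevel sets are convex), $g$ is convex, and both are $M$-Lipschitz on $\RR^n$. The solution set $X_*$ is nonempty, $f^*$ is the optimal value, and $d(x)=\dist(x,X_*)$. We write $\partial$ for the Clarke subdifferential and call $x$ stationary for $f$ if $0\in\partial f(x)$.

\begin{fed}[see \cite{Lin2020,Source}]
Problem \eqref{eq:problem} has a conditional sharp minimum with parameter $\alpha\in(0,M]$ if $\max\{f(x)-f^*,g(x)\}\geq\alpha\, d(x)$ for all $x\in\RR^n$.
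\end{fed}

Put $\kappa=M/\alpha$ and $F=\frac1M\max\{f-f^*,g\}$. The function $F$ is quasiconvex and $1$-Lipschitz, and
\begin{equation}\label{eq:sandwich}
d(x)/\kappa\leq F(x)\leq d(x).
\end{equation}
In particular, $X_*=\{F\leq0\}$ is closed and convex.

At a query point the oracle returns the values and the whole Clarke subdifferentials of $f$ and $g$. A method knows $f^*$, $M$, $\alpha$ and a bound $R\geq d(0)$. It chooses each query as a measurable function of the earlier answers and a random seed.

\begin{fed}
The cost of a method on a problem is the expected number of calls up to and including the first query $x$ with $d(x)\leq\epsilon$. The complexity $N=N(n,\kappa,R/\epsilon)$ is the infimum, over all methods, of the supremum of the cost over all problems described above.
\end{fed}

By scaling, $N$ depends only on the three arguments shown. The first lemma is known \cite[Lemma~1]{Source} and goes back to \cite{Nesterov1989}. We give the proof to make clear that it allows stationary points.

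\begin{lem}\label{lem:cut}
Let $p$ be one of the functions $(f-f^*)/M$ and $g/M$, and let $p(w)=F(w)>0$. For every nonzero $v\in\partial p(w)$ and every $x_*\in X_*$ we have $\abr{v/\norm v,w-x_*}\geq F(w)$.
\end{lem}
\begin{proof}
Let $\norm{y-x_*}<F(w)$. Then $p(y)<p(w)$, since $p(x_*)\leq0$. By quasiconvexity, $\abr{\nabla p(w'),y-w'}\leq0$ at all points of differentiability $w'$ near $w$. Limits and convex combinations give $\abr{v,y-w}\leq0$. Now let $y\to x_*+F(w)v/\norm v$.
\end{proof}

We shall often use the nonincreasing function $\omega(r)=\max\{1,r\}^{1-n}$.

\begin{lem}\label{lem:line}
If $\xi$ is uniform on the unit sphere and $z\in\RR^n$, then
\[
\frac{\omega(\norm z)}{2n}\leq\PP\{\dist(z,\RR\xi)\leq1\}\leq\omega(\norm z).
\]
\end{lem}
\begin{proof}
We may assume that $\tau=1/\norm z<1$. The event says that the sine of the angle between $z$ and $\xi$ is at most $\tau$. Its probability is $S(\tau)/S(1)$, where $S(\tau)=\int_0^\tau t^{n-2}(1-t^2)^{-1/2}dt$. The substitution $t=\tau t'$ gives $S(\tau)\leq\tau^{n-1}S(1)$. Also $S(\tau)\geq\tau^{n-1}/(n-1)$ and $S(1)\leq\pi/2$.
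\end{proof}

\begin{lem}\label{lem:b}
For $\kappa>0$ and $\lambda\geq1$ we have $b(\lambda\kappa)\leq\lambda^2b(\kappa)$.
\end{lem}
\begin{proof}
The function $b$ is continuous, and constant on $(0,\sqrt2]$. For $\kappa>\sqrt2$ we have $\kappa^2=1+(1+2a)^2$ with $a=a(\kappa)$, so
\[
\frac{d\ln b}{d\ln\kappa}=\frac{a+2a^2+2a^3}{1+2a+a^2+2a^3}\leq2.\qedhere
\]
\end{proof}

\section*{3. A lower bound for Lipschitz quasiconvex problems with a sharp minimum and $M/\alpha>\sqrt2$}

We construct functions that agree with one radial function outside a double cone around a hidden direction. Hiding a direction in this way is a familiar device; see, for example, \cite{Risteski2016}. The balance between two opposite spherical caps resembles the covering construction of \cite{BL1991}. In this section $M=1$ and $g\equiv-1$.

Let $\kappa>\sqrt2$, $a=a(\kappa)$ and $b=b(\kappa)$. For a vector $\theta$ of length $b$ put
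\begin{gather*}
A_\theta(x)=\max\{\abr{u,x}:\norm u=1,\ \abr{u,\theta}\leq a\}-a,\\
\Phi_\theta(x)=\max\Bigl\{\min\{1,\norm{x-\theta}\},\ A_\theta(x),\ \frac{\norm{x-\theta}}\kappa\Bigr\},\qquad
\Phi(x)=\max\{1,\norm x-a\},\\
E_\theta=\{x:|\abr{x,\theta}|<a\norm x\}\cup\{0\}.
\end{gather*}

\begin{lem}\label{lem:block}
\textup{(a)} The function $\Phi_\theta$ is quasiconvex and $1$-Lipschitz, and $\norm{x-\theta}/\kappa\leq\Phi_\theta(x)\leq\norm{x-\theta}$.

\textup{(b)} $\Phi_\theta=\Phi$ in a neighbourhood of every point of $E_\theta$.

\textup{(c)} If $\theta$ is uniform on the sphere of radius $b$, then $\PP\{x\notin E_\theta\}\leq b^{1-n}$ for every fixed $x$.
\end{lem}
\begin{proof}
(a) All three terms of the maximum are quasiconvex and $1$-Lipschitz. Since $A_\theta(\theta)\leq0$, we have $\Phi_\theta(\theta)=0$.

(b) Near the origin both functions equal $1$, because $1<b<\kappa$ and $A_\theta(0)<0$. The set $E_\theta\setminus\{0\}$ is open. At a point $x$ of this set the vector $u=x/\norm x$ is admissible, so $A_\theta(x)=\norm x-a$. Since $b^2=1+a^2$, we also have
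\[
(\norm x-a)^2+1\leq\norm{x-\theta}^2\leq(\norm x+a)^2+1.
\]
By the left inequality the first term of the maximum equals $1$. Further, $\norm x+a\leq\Phi(x)+2a\leq(1+2a)\Phi(x)$. So the right inequality gives $\norm{x-\theta}^2\leq((1+2a)^2+1)\Phi(x)^2=\kappa^2\Phi(x)^2$, and the third term is at most $\Phi(x)$.

(c) For $x\neq0$ the condition $x\notin E_\theta$ means that $\dist(\theta,\RR x)^2\leq b^2-a^2=1$. Apply Lemma~\ref{lem:line} and rotation invariance.
\end{proof}

\begin{teo}\label{teo:lower}
Let $\kappa>\sqrt2$ and $0<\epsilon<R/b(\kappa)$. Then
\begin{equation}\label{eq:lower}
N\geq\frac{b(\kappa)^{n-1}-1}2
\qquad\text{and}\qquad
N\geq\left\lfloor\frac{\ln(R/\epsilon)}{\ln(8n\kappa)}\right\rfloor\frac{e^{-2}b(\kappa)^{n-1}-1}2 .
\end{equation}
Both bounds hold already for problems with a unique solution and an inactive constraint. They hold for every oracle whose answer at $x$ depends only on the germs of $f$ and $g$ at $x$.
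\end{teo}
\begin{proof}
We bound the average cost on a random problem, so we may fix the seed of the method.

1) Rescale so that $R=b$ and $\epsilon<1$. Take $f=\Phi_\theta$ with $\theta$ uniform. Let $x^1,x^2,\ldots$ be the queries that the method makes when it receives the answers of $\Phi$. If $x^1,\ldots,x^k\in E_\theta$, then by Lemma~\ref{lem:block} these are also its first $k$ queries on $f$, and $d(x^i)\geq\Phi(x^i)\geq1$ for $i\leq k$. This event has probability at least $1-kp$, where $p=b^{1-n}$. Hence the average cost is at least
\begin{equation}\label{eq:sum}
\sum_{k\geq1}(1-kp)_+\geq\int_0^\infty(1-tp)_+\,dt-\frac12=\frac{p^{-1}-1}2 .
\end{equation}
Here we used the trapezoid rule for a convex function.

2) For the second bound we nest independent copies of the construction. Let $m$ be the integer part in \eqref{eq:lower}. We may assume that $m\geq1$ and $b(\kappa)^{n-1}>e^2$. Put $\kappa_0=\kappa/(1+1/n)$. Lemma~\ref{lem:b} gives $b(\kappa_0)^{n-1}\geq e^{-2}b(\kappa)^{n-1}>1$, so $\kappa_0>\sqrt2$. For the rest of the proof, $\Phi_\theta$, $\Phi$ and $E_\theta$ are built with $\kappa_0$ in place of $\kappa$.

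Let $\theta_0,\ldots,\theta_{m-1}$ be independent and uniform on the sphere of radius $b(\kappa_0)<\kappa$. Put
\[
\eta=\frac1{4n},\quad t_j=\frac R{2\kappa}(8n\kappa)^{-j},\quad T_0=+\infty,\quad T_{j+1}=\frac{t_j}2,\quad c_0=0,\quad c_{j+1}=c_j+t_j\theta_j,
\]
and $x_*=c_m$. Then $\norm{x_*-c_j}\leq2\kappa t_j$. Thus $\norm{x_*}\leq R$ and $\norm{x_*-c_{j+1}}\leq\eta t_j$. Also $T_m>R(8n\kappa)^{-m}\geq\epsilon$. Define $f=\max_{0\leq j\leq m}f_j$, where
\[
f_j(x)=\min\Bigl\{T_j,\ t_j\Phi_{\theta_j}\Bigl(\frac{x-c_j}{t_j}\Bigr)-\eta t_j\Bigr\}\quad(j<m),\qquad f_m(x)=\min\{T_m,\norm{x-x_*}\}.
\]
The function $f$ is quasiconvex and $1$-Lipschitz. For $j<m$ we have $f_j(x_*)\leq\norm{x_*-c_{j+1}}-\eta t_j\leq0$, so $f(x_*)=0$.

Let us check sharpness. Write $r=\norm{x-x_*}$. If $r\leq\kappa T_m$, then $f_m(x)\geq r/\kappa$. Otherwise $\kappa t_j/2<r\leq\kappa T_j$ for some $j<m$. By Lemma~\ref{lem:block}(a), the second term in $f_j(x)$ is at least
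\[
\frac{r-\eta t_j}{\kappa_0}-\eta t_j\geq\frac r\kappa+\frac r{n\kappa}-\frac{t_j}{2n}\geq\frac r\kappa .
\]
So $f_j(x)\geq r/\kappa$, and the problem belongs to our class.

3) Suppose that $j<m$ and $x-c_j\in E_{\theta_j}$. Near $x$ we may replace $\Phi_{\theta_j}$ by $\Phi\geq1$ in the definition of $f_j$. It follows that $f_j\geq T_{j+1}\geq f_i$ near $x$ for all $i>j$. Hence the germ of $f$ at $x$ is determined by $\theta_0,\ldots,\theta_{j-1}$, and $d(x)\geq f(x)\geq T_m>\epsilon$.

Keep a counter $j$, initially $0$. For each query $x$, test whether $x-c_j\in E_{\theta_j}$. If so, charge the query to level $j$. If not, increase $j$ by one and test the same query again. Stop counting when $j=m$. The method cannot succeed before then, so we may assume that the counter reaches $m$ almost surely.

Given $\theta_0,\ldots,\theta_{j-1}$, the points tested at level $j$, up to and including the first failed test, form an initial segment of a sequence that does not depend on $\theta_j$. So at least $k$ queries are charged to level $j$ with probability at least $1-kp$, where now $p=b(\kappa_0)^{1-n}$. Apply \eqref{eq:sum} and sum over the $m$ levels.
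\end{proof}

In \cite{Source} the gap $f(x)-f^*$ is known only up to a factor $c(x)\in[C,2-C]$. There the factor comes from a fixed estimate of $f^*$, but the proof of the dimension-free rate uses only these bounds on it. We now show that such a factor cannot be combined with any absolute error in the subgradient. For inexact information in the weakly convex case, see \cite{Stonyakin2024}.

\begin{cor}\label{cor:noise}
Let $\kappa>\sqrt2$, $0<\epsilon<R/b(\kappa)$, $C\in(0,1)$ and $\Delta>0$. Consider only problems in which $f$ has no stationary points outside $X_*$. Suppose that the oracle for $f$ may return any number $c(x)(f(x)-f^*)$ with $c(x)\in[C,1]$, together with any vector within distance $\Delta M$ of $\partial f(x)$. Then every method has worst-case cost at least $\frac12(b(\kappa)^{n-1}-1)$.
\end{cor}
\begin{proof}
Let $\Phi_\theta$ be built with $\kappa$. Put $r(x)=\norm{x-\theta}$, $\beta=\min\{(1-C)/\kappa,\Delta/2\}$ and $f=(1-\beta)\Phi_\theta+\beta r$. Then $f$ is $1$-Lipschitz and $r/\kappa\leq f\leq r$.

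Where $r\leq1$ we have $f=r$. Where $r>1$ the function $f$ equals the convex function
\[
\Gamma=(1-\beta)\max\{1,A_\theta,r/\kappa\}+\beta r,
\]
and $\{\Gamma\leq1\}=\{r\leq1\}$. So $\{f\leq t\}$ is a ball for $0\leq t<1$ and equals $\{\Gamma\leq t\}$ for $t\geq1$. Thus $f$ is quasiconvex.

At points of differentiability with $r>1$ we have $\abr{\nabla f(x),x-\theta}\geq\Gamma(x)-\Gamma(\theta)\geq\beta r(x)$. For $0<r<1$ this inner product equals $r(x)$. The lower bound $\beta r(x)$ therefore holds almost everywhere and passes to all Clarke subgradients. So $\theta$ is the only stationary point.

Finally, $0\leq f-\Phi_\theta\leq\beta r\leq(1-C)f$, and $f-\Phi_\theta$ is $2\beta$-Lipschitz. Hence the oracle may return the value and the least-norm subgradient of $\Phi_\theta$. Part 1) of the preceding proof applies.
\end{proof}

\begin{rem}
In all these examples the constraint is constant and $f$ itself is sharp. So they also have an $\epsilon$-sharp minimum, the other notion used in \cite{Source}, and the constraint is $\mu$-weakly convex for every $\mu\geq0$. Thus the assumption on stationary points cannot be removed from either theorem of \cite{Source} when $\kappa>\sqrt2$, whatever method is used.
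\end{rem}

\section*{4. A switching subgradient method with a random probe for problems with a unique solution and $M/\alpha<\sqrt2$}

Below the threshold one can leave a plateau by a move so short that the subgradient found there is still useful at the current point. The resulting step has Polyak's form, with the value $F(x_k)$ in the role of the target. Like the methods of \cite{Source}, it does not use $\alpha$.

\begin{algorithm}[!ht]
\caption{Switching scheme with a random probe.}\label{alg:probe}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $f^*$, $M$, any unit vector $\xi$.
\FOR{$k=0,1,2,\ldots$}
\STATE draw $s_k$ uniformly from $[-1,1]$; put $w_k=x_k+s_kF(x_k)\xi$ and $h_k=(F(w_k)-F(x_k))_+$;
\STATE put $p=f$ if $f(w_k)-f^*\geq g(w_k)$ (productive step), and $p=g$ otherwise (nonproductive step);
\IF{$\partial p(w_k)$ contains a vector $v_k\neq0$}
\STATE $x_{k+1}=x_k-h_kv_k/\norm{v_k}$;
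\ELSE
\STATE $x_{k+1}=x_k$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{teo}\label{teo:probe}
Let $\kappa<\sqrt2$ and $X_*=\{x_*\}$. Then the iterates of Algorithm~\ref{alg:probe}, each of which takes two oracle calls, satisfy
\[
\EE\norm{x_k-x_*}^2\leq\Bigl(1-\frac1{12}\Bigl(\frac{\sqrt2}\kappa-1\Bigr)^3\Bigr)^k\norm{x_0-x_*}^2 .
\]
\end{teo}
\begin{proof}
Condition on $x_k$ and let $t=F(x_k)$. We may assume that $t>0$. If $v_k$ exists and $h_k>0$, then Lemma~\ref{lem:cut} and $\norm{w_k-x_k}\leq t$ give $\abr{v_k/\norm{v_k},x_k-x_*}\geq h_k$. So $\norm{x_{k+1}-x_*}^2\leq\norm{x_k-x_*}^2-h_k^2$ whenever $v_k$ exists.

By symmetry we may assume that $\abr{\xi,x_k-x_*}\geq0$. The function $\phi(s)=F(x_k+st\xi)/t$ is $1$-Lipschitz, and $\phi(0)=1$. By \eqref{eq:sandwich},
\[
\phi(1)\geq\frac{\sqrt{\norm{x_k-x_*}^2+t^2}}{\kappa t}\geq\frac{\sqrt2}\kappa .
\]
For almost all $s$ the restrictions of $f$, $g$ and $F$ to the line are differentiable. If also $\phi'(s)\neq0$, then the selected function $p$ has a nonzero derivative along the line, so its Clarke subdifferential is not $\{0\}$. Since $\phi'\leq1$, the expected decrease of the squared distance is at least
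\[
\frac{t^2}2\int_0^1(\phi(s)-1)_+^2\,\phi'(s)\,ds\geq\frac{t^2}6\Bigl(\frac{\sqrt2}\kappa-1\Bigr)^3 .
\]
It remains to note that $t^2\geq\norm{x_k-x_*}^2/2$.
\end{proof}

\section*{5. A method with the optimal exponential rate for problems with an arbitrary ratio $M/\alpha$ and an arbitrary solution set}

Now let $\kappa\geq1$ be arbitrary. The set $X_*$ may be unbounded. The method of this section uses only values of $F$. We write $\poly$ for any quantity bounded by $(n\kappa)^{c}$ with an absolute constant $c$. Put
\[
\delta=1/n,\qquad\bar\kappa=(1+3\delta)\kappa,\qquad\bar a=a(\bar\kappa),
\]
so that $\bar\kappa^2\leq1+(1+2\bar a)^2$ and $2\bar a\leq\bar\kappa$.

The method works in stages. A stage starts at a point $x$ with $F(x)>0$. Replacing $F$ by $F(x+t\,\cdot)/t$ with $t=F(x)/(1+2\delta)$ preserves quasiconvexity, the Lipschitz constant and \eqref{eq:sandwich}. So we may assume that the stage starts at the origin and $F(0)=1+2\delta$. Call a point \emph{good} if $F\leq1+\delta$ there. The stage ends at the first good query, and the next stage starts from that point.

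The closed convex set $K=\{F\leq1+3\delta\}$ satisfies
\begin{equation}\label{eq:K}
B(0,\delta)\subset K,\qquad\{d\leq1\}\subset K\subset\{d\leq\bar\kappa\}.
\end{equation}
To \emph{scan} a segment means to query a grid on it with step at most $\delta$, including the endpoints. If the segment contains a point with $d\leq1+\delta/2$, the scan finds a good point.

We first show that a scan along a normal to $K$ either ends the stage or tells us approximately how far $X_*$ lies behind the boundary of $K$.

\begin{lem}\label{lem:q}
There is a deterministic procedure that, given $z\in\RR^n$, makes at most $\poly\cdot(1+\norm z)$ calls and either finds a good point or returns a number $q(z)$ with
\begin{equation}\label{eq:q}
|q(z)-d(z)^2|\leq2(\bar a+\delta)\norm z+6\bar\kappa^2 .
\end{equation}
\end{lem}
\begin{proof}
Let $w=\Proj_K(z)$, $D=\norm{z-w}$ and $\gamma=\delta/(6\bar\kappa)$. Since $0\in K$, both $D$ and $\norm w$ are at most $\norm z$.

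1) We compute $\hat w$ with $\norm{\hat w-w}\leq\gamma$ by the following theorem \cite[Theorem~4.3.13]{GLS}. Let $K'$ be a convex body given by a membership oracle, with $B(0,\delta)\subset K'\subset B(0,R')$. Let $\phi$ be a convex function given by an evaluation oracle, and let $\beta>0$. Then a deterministic algorithm finds a point $\hat w$ within distance $\beta$ of $K'$ such that $\phi(\hat w)\leq\phi(y)+\beta$ whenever $B(y,\beta)\subset K'$. The number of calls is polynomial in $n$ and the encoding lengths of the rationals $\delta,R',\beta$.

Take $R'=\lceil\norm z\rceil+1$, $K'=K\cap B(0,R')$, $\phi=\norm{z-\cdot}$ and $\beta<\delta$. The point $y=(1-\beta/\delta)w$ is admissible. So some $w'\in K$ within distance $\beta$ of $\hat w$ satisfies $\norm{z-w'}\leq D+2\beta+\beta R'/\delta$. Since $\norm{w'-w}^2\leq\norm{z-w'}^2-D^2$, an integer $1/\beta$ polynomial in $n\kappa R'$ suffices. The number of calls is polynomial in $n$ and $\ln(\kappa R')$.

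2) Put $\hat D=\norm{z-\hat w}$. If $\hat D>1$, put $\hat u=(z-\hat w)/\hat D$ and scan the segment from $\hat w$ to $\hat w-\bar\kappa\hat u$. If no good point has been found, return $q(z)=\hat D^2+2(1+\bar a)\hat D$. We claim that in this case
\begin{equation}\label{eq:dD}
D^2+2D\leq d(z)^2\leq D^2+2(1+2\bar a)D+5\bar\kappa^2 .
\end{equation}
The left inequality holds because \eqref{eq:K} gives $d(z)\geq D+1$ when $D>0$. If $\hat D\leq1$, then $D\leq2$, and the right inequality follows from $d(z)\leq D+\bar\kappa$.

Let $\hat D>1$. Put $u=(z-w)/D$, $x_*=\Proj_{X_*}(w)$ and $h=\abr{u,w-x_*}\leq\bar\kappa$. Suppose that $h\geq1+2\bar a$. Then
\[
\norm{w-hu-x_*}^2=\norm{w-x_*}^2-h^2\leq\bar\kappa^2-(1+2\bar a)^2\leq1 .
\]
Since $\norm{\hat u-u}\leq2\gamma/\hat D\leq2\gamma$, we get $d(\hat w-h\hat u)\leq1+\gamma+2\gamma\bar\kappa\leq1+\delta/2$. The scan would then have found a good point. So $h<1+2\bar a$, and $d(z)^2\leq\norm{z-x_*}^2\leq D^2+2Dh+\bar\kappa^2$ proves \eqref{eq:dD}.

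By \eqref{eq:dD}, the number $D^2+2(1+\bar a)D$ differs from $d(z)^2$ by at most $2\bar aD+5\bar\kappa^2$. It differs from $q(z)$ by at most $\gamma(2D+\gamma+2+2\bar a)\leq2\delta D+1$. This gives \eqref{eq:q}.
\end{proof}

The next lemma will turn these estimates into a search direction. Let $G$ be a Gaussian vector in $\RR^n$ with mean zero and covariance $I/n$, and let $P_s\psi(y)=\EE\psi(y+\sqrt s\,G)$. The proof uses the standard technique of interpolation along the heat semigroup \cite{BGL}.

\begin{lem}\label{lem:heat}
Let $\psi:\RR^n\to[\delta,\infty)$ be a Borel function of at most linear growth with $\EE\psi(G)\leq A$. Put $s_0=\delta^2/(A+\delta)^2$. Let $\ln s$ be uniform on $[\ln s_0,0]$ and independent of $G$. Then
\[
\EE\,\omega\bigl(\norm{\nabla P_s\psi(\sqrt{1-s}\,G)}\bigr)\geq\frac{2\delta}{\ln(1/s_0)}\bigl(1+(A+\delta)^2\bigr)^{-n/2}.
\]
\end{lem}
\begin{proof}
For $s\in[s_0,1]$ and $y\in\RR^n$ put
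\[
u(s,y)=\frac{P_s\psi(y)}{\sqrt s}>0,\qquad r(s,y)=\norm{\nabla P_s\psi(y)},\qquad V(t)=\int_t^\infty(1+\tau^2)^{-n/2}d\tau ,
\]
and let $W(s)=\EE\,V\bigl(u(s,\sqrt{1-s}\,G)\bigr)$. The generator of $P_s$ is $\mathcal L=\frac1{2n}\sum_i\partial^2_{y_i}$.

The function $u$ is smooth. It and each of its derivatives grow at most linearly in $y$, uniformly in $s\in[s_0,1]$. Also $V$, $V'$ and $V''$ are bounded. So $W$ is continuous on $[s_0,1]$, and in the interior of this interval
\[
W'(s)=\EE\bigl[(\partial_s-\mathcal L)(V\circ u)\bigr](s,\sqrt{1-s}\,G).
\]
We have $(\partial_s-\mathcal L)u=-u/(2s)$ and $\norm{\nabla u}^2=r^2/s$. Hence
\[
(\partial_s-\mathcal L)(V\circ u)=-\frac{uV'(u)}{2s}-\frac{r^2V''(u)}{2ns}=\frac1{2s}\cdot\frac{u\,(1+u^2-r^2)}{(1+u^2)^{n/2+1}} .
\]
If $r^2\geq1+u^2$, the last fraction is nonpositive. Otherwise $\sqrt{1+u^2}\geq\max\{1,r\}$, and the fraction is at most $(1+u^2)^{(1-n)/2}\leq\omega(r)$. Therefore
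\[
W(1)-W(s_0)\leq\int_{s_0}^1\EE\,\omega\bigl(r(s,\sqrt{1-s}\,G)\bigr)\frac{ds}{2s}.
\]
Since $V$ decreases, $W(1)=V(\EE\psi(G))\geq V(A)$ and $W(s_0)\leq V(\delta/\sqrt{s_0})=V(A+\delta)$. So the left side is at least $\delta(1+(A+\delta)^2)^{-n/2}$. Finally, the density of $s$ is $1/(s\ln(1/s_0))$.
\end{proof}

We can now describe a stage. Put $\rho=3\bar\kappa^2/\delta$ and
\[
L(y)=\frac{q(-\rho y)-q(\rho y)}{4\rho}+(\bar a+\delta)\norm y+2\delta .
\]
A stage repeats the following trial, with fresh randomness, until some query is good. The absolute constant $C_1$ is chosen below.

\begin{algorithm}[!ht]
\caption{One trial of a stage. It is interrupted as soon as a good point is queried.}\label{alg:trial}
\begin{algorithmic}[1]
\REQUIRE independent copies $G_0,G_1,\ldots$ of $G$; $s_0=(n\bar a+4)^{-2}$.
\STATE draw $\ln s$ uniformly from $[\ln s_0,0]$; put $y=\sqrt{1-s}\,G_0$ and $J=\lceil(n\kappa)^{C_1}(1+\norm y^4)\rceil$;
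\STATE using Lemma~\ref{lem:q}, compute $\displaystyle\hat c=\frac n{J\sqrt s}\sum_{i=1}^JL(y+\sqrt s\,G_i)\,G_i$;
\STATE draw $\xi$ uniformly from the unit sphere and scan the segment $\{\hat c+\tau\xi:|\tau|\leq\norm{\hat c}+\bar\kappa\}$.
\end{algorithmic}
\end{algorithm}

Let us analyse one trial. For the analysis only, set $q(z)=d(z)^2$ at every $z$ where the procedure of Lemma~\ref{lem:q} finds a good point. Then $q$ is a Borel function that satisfies \eqref{eq:q} everywhere. Consider the trial that uses this $q$ and is never interrupted. The real trial coincides with it until the real trial succeeds. So it suffices to bound the cost of the uninterrupted trial and the probability that its last scan succeeds.

Introduce the function
\[
H(y)=\frac{d(-\rho y)^2-d(\rho y)^2}{4\rho}.
\]
Since the gradient of $d^2$ at $z$ is $2(z-\Proj_{X_*}(z))$, we have
\[
\nabla H(y)=\tfrac12\bigl(\Proj_{X_*}(\rho y)+\Proj_{X_*}(-\rho y)\bigr)\in X_* .
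\]
As $X_*$ is closed and convex, the average $\nabla P_sH=P_s\nabla H$ also takes values in $X_*$. This is the classical argument that places the Steiner point inside a convex body; it is used along the heat flow, for example, in \cite{Bizeul2026}. For $\psi=L-H$ we obtain
\begin{equation}\label{eq:dist}
d\bigl(\nabla P_sL(y)\bigr)\leq\norm{\nabla P_s\psi(y)} .
\end{equation}

By \eqref{eq:q}, the first term of $L$ differs from $H$ by at most $(\bar a+\delta)\norm y+\delta$. Both this term and $H$ are odd in $y$, and $\EE\norm G\leq1$. Hence
\begin{equation}\label{eq:psi}
\delta\leq\psi(y)\leq2(\bar a+\delta)\norm y+3\delta,\qquad\EE\psi(G)\leq\bar a+3\delta .
\end{equation}
So Lemma~\ref{lem:heat} applies with $A=\bar a+3\delta$, and its $s_0$ is the one in Algorithm~\ref{alg:trial}.

Next consider $\hat c$, which is the usual Gaussian smoothing estimate of a gradient \cite{NS2017}. Differentiating the Gaussian density shows that, given $s$ and $y$, the mean of $\hat c$ is $\nabla P_sL(y)$. From $d(z)\leq\norm z+\bar\kappa$ and \eqref{eq:psi} we get $|L(y')|\leq\poly\cdot(1+\norm{y'}^2)$ for all $y'$. Since $1/s\leq\poly$, it follows that
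\[
\EE\bigl[\norm{\hat c-\nabla P_sL(y)}^2\bigm|s,y\bigr]\leq\poly\cdot(1+\norm y^4)/J .
\]
Choose $C_1$ so that the right side is at most $\delta^2/2$. By Markov's inequality and \eqref{eq:dist}, we have $d(\hat c)\leq\norm{\nabla P_s\psi(y)}+\delta$ with conditional probability at least $1/2$.

Since $d(\hat c)\leq\norm{\hat c}+\bar\kappa$, the scanned segment contains the point of the line $\hat c+\RR\xi$ nearest to $\Proj_{X_*}(\hat c)$. By Lemma~\ref{lem:line}, given $\hat c$, the scan succeeds with probability at least $\omega(d(\hat c))/(2n)$. Also $\omega(r+\delta)\geq(1+\delta)^{1-n}\omega(r)\geq\omega(r)/3$. So by Lemma~\ref{lem:heat} the trial succeeds with probability at least
\begin{equation}\label{eq:success}
\frac1{12n}\,\EE\,\omega\bigl(\norm{\nabla P_s\psi(y)}\bigr)\geq\frac{\bigl(1+(\bar a+4\delta)^2\bigr)^{-n/2}}{12n^2\ln(n\bar a+4)}\geq\frac{e^{-10}\,b(\kappa)^{-n}}{12n^2\ln(n\bar a+4)} .
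\end{equation}
The last step uses $\sqrt{1+(\bar a+4\delta)^2}\leq(1+4\delta)b(\bar\kappa)\leq(1+4\delta)(1+3\delta)^2b(\kappa)$, by Lemma~\ref{lem:b}.

It remains to count the calls. The trial runs the procedure of Lemma~\ref{lem:q} at the $2J$ points $\pm\rho(y+\sqrt s\,G_i)$. Given $s$ and $y$, this takes at most $\poly\cdot(1+\norm y^5)$ calls in expectation. The last scan takes $O(n(\norm{\hat c}+\bar\kappa))$ calls, and $\EE\norm{\hat c}\leq\poly$ by the bound on $|L|$. Each fixed moment of $\norm G$ is bounded by an absolute constant. So the expected cost of a trial is $\poly$. By \eqref{eq:success} and Wald's identity, the expected cost of a stage is at most $\poly\cdot b(\kappa)^n$.

In the original coordinates, each stage multiplies the value of $F$ by at most $(1+\delta)/(1+2\delta)=1-1/(n+2)$. Initially $F(0)\leq R$, and $F(x)\leq\epsilon/\kappa$ implies $d(x)\leq\epsilon$. So $\lceil(n+2)\ln(\kappa R/\epsilon)\rceil$ stages suffice. We have proved the following theorem.

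\begin{teo}\label{teo:upper}
There is an absolute constant $C_0$ such that for all $n\geq2$, $\kappa\geq1$ and $0<\epsilon\leq R$,
\[
N(n,\kappa,R/\epsilon)\leq(n\kappa)^{C_0}\,b(\kappa)^n\ln\frac{2R}\epsilon .
\]
This bound is achieved by a method that uses only the values of $f$ and $g$.
\end{teo}

\begin{cor}\label{cor:main}
For fixed $\kappa\geq1$ and fixed $R/\epsilon>b(\kappa)$,
\[
\lim_{n\to\infty}N(n,\kappa,R/\epsilon)^{1/n}=b(\kappa),
\]
and $N$ is bounded by a polynomial in $n$ if and only if $\kappa\leq\sqrt2$. Moreover, there is an absolute constant $C_2$ such that, whenever $b(\kappa)^{n-1}\geq15$ and $R/\epsilon\geq8n\kappa$,
\[
(n\kappa)^{-C_2}\,b(\kappa)^n\ln\frac R\epsilon\ \leq\ N(n,\kappa,R/\epsilon)\ \leq\ (n\kappa)^{C_2}\,b(\kappa)^n\ln\frac R\epsilon .
\]
\end{cor}
\begin{proof}
Combine Theorems~\ref{teo:lower} and~\ref{teo:upper}. Use $N\geq1$, $b(\kappa)\leq\kappa$, $2e^2<15$, and $\lfloor t\rfloor\geq t/2$ for $t\geq1$.
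\end{proof}

\begin{cor}
With a larger $C_0$, the bound of Theorem~\ref{teo:upper} is achieved by a method that knows $f^*$ and $M$ but not $\alpha$, $R$ or $\epsilon$.
\end{cor}
\begin{proof}
The stages do not use $R$ or $\epsilon$. The definition of a good point does not involve $\kappa$, and a trial can be run with any guess for $\kappa$. In each stage run copies with the guesses $\kappa_i=(1+1/n)^i$, $i\geq1$. In round $k=1,2,\ldots$, let copy $i$ make one call if $i^2$ divides $k$. By the time copy $i$ has made $T$ calls, all copies together have made at most $2i^2T$. The first $i$ with $\kappa_i\geq\kappa$ is $O(1+n\ln\kappa)$. Inequality \eqref{eq:sandwich} holds with this $\kappa_i$, and $b(\kappa_i)^n\leq e^2b(\kappa)^n$ by Lemma~\ref{lem:b}.
\end{proof}

\begin{rem}
Lemma~\ref{lem:heat} is a relative of Sudakov's minoration. Let $T$ be a bounded set with support function $h_T$, and put $w=\EE h_T(G)$. For $x\in T$ apply Lemmas~\ref{lem:heat} and~\ref{lem:line} with $\psi=h_T-\abr{x,\cdot}+\delta$. We obtain a random line, whose law depends only on $T$, that passes within distance $1$ of each given $x\in T$ with probability at least
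\[
\frac{(1+w^2)^{-n/2}}{15n^2\ln(nw+2)} .
\]
The classical bounds for the number of unit balls covering $T$ have the forms $\exp(O(nw^2))$ and $(1+O(w))^n$. See \cite{MMP2019,Liu2023} for these bounds and their refinements. Here we need the exact base $\sqrt{1+w^2}$ in order to match Theorem~\ref{teo:lower}.
\end{rem}

\section*{6. Conclusion}

We have studied how far linear convergence for sharp quasiconvex problems depends on the absence of stationary points. For $M$-Lipschitz problems on $\RR^n$ with a convex constraint and known $f^*$, the randomized complexity is polynomial in the dimension exactly when $M/\alpha\leq\sqrt2$. Above this threshold it grows exponentially, with the base $b(M/\alpha)$ given by \eqref{eq:ab}. Strictly below it, and for a unique solution, one random probe per step preserves a dimension-free rate. Above it, excluding stationary points does not help if both the gap and the subgradient are inexact.

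The lower bounds apply to the wider setting of \cite{Source}, which allows a convex domain $Q$, weakly convex constraints and an inexact $f^*$. The upper bounds are proved only for $Q=\RR^n$, convex constraints and exact information. We have not determined the base for a general domain or for deterministic methods, and we have not optimized the polynomial factors.

\end{document}
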